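\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\def\EXP{{\bf E}}
\def\PROB{{\bf P}}
\def\one{{\bf 1}}
\def\proof{\medskip\par\noindent{\bf Proof.}\ \ }
\def\qed{\hfill$\Box$\medskip}
\newcommand{\step}[1]{\smallskip\par\noindent{\bf Step #1.}}
\newcommand{\remark}[1]{\medskip\par\noindent{\bf Remark #1.}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}

\title{Monotone networks for ergodic arrivals and services:
uniqueness and coupling when the input is not rigid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stable single server queue with ergodic input forgets its initial state,
but a queue with two servers need not. We show that in monotone networks such
a failure requires a rigid input. It is impossible, for instance, if an
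interarrival time is not a function of the rest of the input. For a
non-rigid stationary ergodic input, every stable monotone network approaches
the same stationary regime, in probability, after any finite initial delay.
Stable finite dimensional $(\min,\max,+)$ recursions, such as G/G/$s$, couple
with this regime if the conditional law of an interarrival time is not
singular. For separable networks with non-rigid input we also settle the
critical case of the saturation rule. If the interarrival times contain an
independent, nonconstant i.i.d.\ term, we bound the speed of convergence of
stable separable networks by the tail of the limit distribution, with
constants that do not depend on the network.
\end{abstract}

\section{Introduction}

The theorem of Loynes (1962) on the single server queue with ergodic input
makes two assertions: below the critical load there is a stationary regime,
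and the queue reaches it from every initial state. Gy\"orfi and Morvai (2007)
present the theorem in terms of coupling and observe that it passes along a
tandem of queues. The first assertion is known for a wide class of networks,
by the saturation rule of Baccelli and Foss (1995). The second one is false
already for two servers, as Loynes noticed.

It has therefore been proved under additional assumptions of three kinds. The
first is independence, in all or part of the input: see Kiefer and Wolfowitz
(1955), Whitt (1982), Foss (1983) and Brandt, Franken and Lisek (1990) for
many servers, and Baccelli and Foss (1994) and Dai (1995) for networks. The
second is $(\max,+)$ linearity of an open system (Baccelli (1992)). The third
is the existence of renovating events, which have to be found for each model
(Borovkov and Foss (1992), Mairesse (1997)).

We give a condition on the input alone which yields the second assertion for
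all stable monotone networks at once. It says that every set of inputs of
probability one contains two different inputs with the same services, one of
which has all its interarrival times at most as long as the other. No
independence, mixing rate or long interarrival time is needed, and the
network may never be empty.

Under this condition the initial state is forgotten in probability
(Theorem~\ref{main}), and almost surely for finite dimensional recursions
(Theorem~\ref{rec}). For $(\min,\max,+)$ recursions a non-singularity
assumption gives coupling. The same condition makes separable networks
unstable at the critical load (Theorem~\ref{crit}). In Section 3 the
interarrival times contain an independent i.i.d.\ term, and we show that a
stable separable network comes close to its limit distribution after a number
of arrivals which is at most quadratic in its typical delay, whatever its size
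and its ergodic services. We do not claim that our condition is necessary.
Two examples show that it cannot be replaced by weak dependence, and that by
itself it does not give coupling.

\section{Stability}

\subsection{General result}

The input is a stationary and ergodic sequence
$\omega=\{(T_n,\xi_n)\}_{n\in\mathbb Z}$. Here $T_n\ge0$ is the time between
arrivals $n-1$ and $n$, with $0<\EXP T_0<\infty$. The mark $\xi_n$ takes
values in a Polish space and contains whatever else customer $n$ brings, such
as service times and a route. The arrival epochs are given by $a_0=0$ and
$a_n-a_{n-1}=T_n$. Let $\Omega$ be the space of input sequences and $\theta$
the left shift. Write $\omega'\prec\omega$ if
\[
\xi'_n=\xi_n \mbox{ and } T'_n\le T_n \mbox{ for all } n,
\qquad \omega'\ne\omega .
\]

\begin{definition}
The input is rigid if some Borel set of probability one contains no pair
$\omega'\prec\omega$. Otherwise it is flexible.
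\end{definition}

Recall that a sequence is associated if any two bounded increasing functions
of finitely many of its terms have non-negative covariance.

\begin{proposition}\label{flex}
The input is flexible in each of the following cases.

(a) $T_0$ is not a.s.\ equal to a function of the marks and of
$\{T_n\}_{n\ne0}$.

(b) $\{T_n\}$ is associated and independent of the marks, and $T_0$ is not
a.s.\ constant.
\end{proposition}

\proof (a) In a set without pairs $\omega'\prec\omega$, the other coordinates
leave at most one value for $T_0$. If the set has probability one, the
conditional law of $T_0$ is a.s.\ a point mass.

(b) Take $t$ with $0<\PROB\{T_0\le t\}<1$. By association, the law of
$\{T_n\}$ given $T_0\le t$ is stochastically smaller than its law given
$T_0>t$. By Strassen (1965) the two laws have a coordinatewise ordered
coupling. Attach the same independent marks to both sequences. We obtain
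$\omega'\prec\omega$, and the laws of both are absolutely continuous with
respect to $\PROB$. So both lie a.s.\ in any given set of probability
one.\qed

Case (b) includes long range dependent arrivals, for example nonconstant
increasing functions of an ergodic Gaussian sequence with non-negative
correlations (Pitt (1982)).

Feed an empty network with customers $m,\dots,n$, and let
$X_{m,n}\in[0,\infty)^d$ be a list of measures of congestion at time $a_n$.
The list need not determine the state of the network. Vectors are compared
coordinatewise, and $|x|$ is the maximum norm.

\begin{definition}
A monotone network is a rule which gives $X_{m,n}$ as a measurable function
of the string of ages and marks $(a_n-a_i,\xi_i)_{m\le i\le n}$, such that
$X_{m,n}$ is non-increasing in the ages and $X_{m-1,n}\ge X_{m,n}$. It is
stable if
\[
M_n=\lim_{m\to-\infty}X_{m,n}
\]
is a.s.\ finite.
\end{definition}

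The sequence $\{M_n\}$ is stationary and ergodic. Let $X^t_{m,n}$ be the value
of $X_{m,n}$ when the entrance is closed until time $t$, that is, when each
$a_i$ is replaced by $\max\{a_i,t\}$. The ages then become
\be\label{ages}
\min\{a_n-a_i,\ (a_n-t)^+\},
\ee
so $X^t_{m,n}\ge X_{m,n}$ and $X^t_{m,n}$ is non-decreasing in $t$.

\begin{definition}
A random sequence $\{Y_n\}_{n\ge1}$ is a run of the network if, for some
a.s.\ finite random variable $C\ge0$,
\[
X_{1,n}\le Y_n\le X^C_{1,n}\quad\mbox{whenever } a_n\ge C.
\]
\end{definition}

Thus the initial state of a run does no more harm than a finite delay. A run
may be defined on a larger probability space and may depend on the input in
any way. We shall see that in the usual models every finite initial state
gives a run.

\begin{theorem}\label{main}
Let the input be flexible.

(a) There are $\varepsilon>0$ and $\delta_n\to0$, depending only on the law
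of the input, such that for every monotone network, every $c\ge0$ and every
increasing Borel set $B\subset[0,\infty)^d$,
\[
0\le\PROB\{X^c_{1,n}\in B\}-\PROB\{X_{1,n}\in B\}
\le\lceil c/\varepsilon\rceil\,\delta_n .
\]

(b) If the network is stable, then every run satisfies $Y_n-M_n\to0$ in
probability. If $\{(Y_n,\theta^n\omega)\}$ is stationary, then $Y_n=M_n$ a.s.
\end{theorem}

The idea is to shorten the time before arrival $n$ at a randomly chosen place.
This hardly changes the law of the input, yet it hurts the network at least
as much as an initial delay. Averaging over shifts in this way is familiar
from shift-coupling (Aldous and Thorisson (1993)). For monotone Markov chains,
the use of couplings which only achieve an order is developed by Kamihigashi
and Stachurski (2012).

\proof
\step{1} We find $\varepsilon>0$ and a probability measure $\pi_0$ on pairs
$(\omega,\omega')$, whose marginals have densities $u,u'$ with respect to
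$\PROB$, such that $\pi_0$-a.s.
\be\label{pair}
\omega'\prec\omega,\qquad T'_0\le T_0-\varepsilon .
\ee
We use the following consequence of the duality theorem of Kellerer (1984): a
Borel subset of $\Omega\times\Omega$ which is null for every coupling of
$\PROB$ with itself is contained in $(N\times\Omega)\cup(\Omega\times N)$ for
some $\PROB$-null set $N$. By flexibility, $\{\omega'\prec\omega\}$ has no
such cover. Hence, for some $k$ and $\varepsilon>0$, some coupling gives
positive mass to $\{\omega'\prec\omega,\ T'_k\le T_k-\varepsilon\}$.
Condition on this set and apply $\theta^k$ to both coordinates.

\step{2} Let $\pi_j$ be the image of $\pi_0$ under
$\theta^{-j}\times\theta^{-j}$, and let $\bar\pi_n=n^{-1}\sum_{j=1}^n\pi_j$.
The marginals of $\bar\pi_n$ have densities
\[
u_n=\frac1n\sum_{j=1}^nu\circ\theta^j,\qquad
u'_n=\frac1n\sum_{j=1}^nu'\circ\theta^j .
\]
By the ergodic theorem in $L_1$,
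\[
\delta_n:=\EXP|u_n-1|+\EXP|u'_n-1|\to0 .
\]
By (\ref{pair}), $\bar\pi_n$-a.s.\ the marks agree,
$a'_n-a'_i\le a_n-a_i$ for $1\le i\le n$, and $a'_n\le a_n-\varepsilon$.
Therefore (\ref{ages}) gives, for every $t\ge0$,
\[
X^{t+\varepsilon}_{1,n}(\omega)\le X^t_{1,n}(\omega')
\qquad\bar\pi_n\mbox{-a.s.}
\]
It follows that
\[
\PROB\{X^{t+\varepsilon}_{1,n}\in B\}\le\PROB\{X^t_{1,n}\in B\}+\delta_n .
\]
Apply this with $t=0,\varepsilon,2\varepsilon,\dots$ and note that
$X^0_{1,n}=X_{1,n}$. This proves (a).

\step{3} For (b) we may treat the coordinates separately, so let $d=1$. By
(a),
\[
\EXP\{\arctan X^c_{1,n}-\arctan X_{1,n}\}
=\int_0^\infty\frac{\PROB\{X^c_{1,n}>t\}-\PROB\{X_{1,n}>t\}}{1+t^2}\,dt\to0 .
\]
By stationarity and monotone convergence,
\[
\EXP\{\arctan M_n-\arctan X_{1,n}\}
=\EXP\{\arctan M_0-\arctan X_{1-n,0}\}\to0 .
\]
Both differences are non-negative, so they tend to zero in probability. On
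the event $\{C\le c\le a_n\}$ we have $X_{1,n}\le Y_n\le X^c_{1,n}$, and the
probability of this event tends to one as $n\to\infty$ and then $c\to\infty$.
Thus $\arctan Y_n-\arctan M_n\to0$ in probability. Since $\{M_n\}$ is tight,
$Y_n-M_n\to0$ in probability. Finally, a stationary sequence which tends to
zero in probability vanishes a.s.\qed

\subsection{Separable networks and the critical load}

Following Baccelli and Foss (1995), call a monotone network {\em separable}
if one coordinate $Z_{m,n}$ of $X_{m,n}$, the time needed after $a_n$ to clear
the network, has two properties:
\begin{itemize}
\item $a_n+Z_{m,n}$ is non-decreasing in $(a_m,\dots,a_n)$;
\item if $m\le l<n$ and $a_l+Z_{m,l}\le a_{l+1}$, then $X_{m,n}=X_{l+1,n}$.
\end{itemize}
Replacing $a_i$ by $\max\{a_i,t\}$ for $i>l$, we see that
\be\label{sep}
X_{l+1,n}\le X_{m,n}\le X^t_{l+1,n}
\qquad\mbox{if } a_l+Z_{m,l}\le t\le a_n .
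\ee
A {\em finite initial load} consists of finitely many extra customers with
arbitrary marks, who arrive not later than time $0$. By (\ref{sep}), every
finite initial load gives a run.

Put $Z_n=\lim_{m\to-\infty}Z_{m,n}$. In a stable separable network
$\{M_n\}$ is itself a run, with $C=Z_0$. So for a flexible input
Theorem~\ref{main}(a) also shows that, for every run,
$\PROB\{Y_n\in B\}\to\PROB\{M_0\in B\}$ uniformly over increasing Borel sets.

Let $Z^\circ_{m,n}$ be the value of $Z_{m,n}$ when the customers arrive
together. It depends only on the marks, and separability gives
$Z^\circ_{m,n}\le Z^\circ_{m,l}+Z^\circ_{l+1,n}$. If $\EXP Z_{0,0}<\infty$,
then $Z^\circ_{1,n}/n$ converges a.s.\ to a constant $\gamma$. The saturation
rule of Baccelli and Foss (1995) states that $Z_0$ is a.s.\ finite if
$\gamma<\EXP T_0$ and a.s.\ infinite if $\gamma>\EXP T_0$. In the case of
equality either can happen: consider D/D/1 and M/M/1. For flexible inputs the
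rule becomes exact.

\begin{theorem}\label{crit}
Consider a separable network with $\EXP Z_{0,0}<\infty$ and a flexible input.
If $\gamma=\EXP T_0$, then $Z_0=\infty$ a.s. Hence $Z_0$ is a.s.\ finite if
and only if $\gamma<\EXP T_0$. In that case, from every finite initial load,
the difference between the clearing time at $a_n$ and $Z_n$ tends to zero in
probability.
\end{theorem}

Here and in Section 2.5 we use an elementary fact.
\begin{itemize}
\item[$(*)$] If the empirical distributions of two real sequences $\{x_n\}$
and $\{x'_n\}$ converge weakly to the same probability law, then there is no
$\varepsilon>0$ such that $x'_n\ge x_n+\varepsilon$ for all large $n$.
\end{itemize}

\proof The last assertion is Theorem~\ref{main} for the coordinate $Z$. Let
$\gamma=\EXP T_0$.

\step{1} The decomposition theorem of Kingman (1968) says that an integrable
subadditive process with a finite time constant dominates an additive process
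with the same time constant. Applied on the space of mark sequences, it gives
an integrable function $\sigma_0$ of the marks such that
$\EXP\sigma_0=\gamma$ and, with $\sigma_i=\sigma_0\circ\theta^i$,
\[
Z^\circ_{m,n}\ge\sigma_m+\dots+\sigma_n\quad\mbox{a.s.}
\]
Advancing all arrivals to $a_m$ shows that
$a_n+Z_{m,n}\ge a_m+Z^\circ_{m,n}$. Hence $Z_0\ge\sigma_0+\Lambda_0$, where
\[
\Lambda_n=\sup_{k\ge0}\sum_{i=n-k}^{n-1}(\sigma_i-T_{i+1}).
\]

\step{2} We have $\Lambda_{n+1}=(\Lambda_n+\sigma_n-T_{n+1})^+$, so
$\{\Lambda_0<\infty\}$ is an invariant event. Suppose that it has probability
one. The variables
\[
I_n=\Lambda_{n+1}-\Lambda_n-\sigma_n+T_{n+1}
\]
are non-negative, stationary and ergodic. Their averages tend to zero in
probability, because $\EXP\sigma_0=\EXP T_0$. Thus $I_n=0$ a.s.

Consider the set of inputs on which all $\Lambda_n$ are finite, all $I_n$
vanish, and the empirical distributions of $\{\Lambda_n\}_{n\ge1}$ converge to
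the law of $\Lambda_0$. It has probability one, so it contains a pair
$\omega'\prec\omega$. The two inputs have the same $\sigma_n$. Therefore
$\Lambda'_n\ge\Lambda_n$ for all $n$, and
\[
\Lambda'_{n+1}-\Lambda_{n+1}=\Lambda'_n-\Lambda_n+(T_{n+1}-T'_{n+1}).
\]
This difference is non-decreasing and eventually positive, contrary to $(*)$.
So $\Lambda_0=\infty$ a.s.\qed

\subsection{Queue length for Jackson-type networks}

In the model of Baccelli and Foss (1994) there are finitely many single server
stations. A mark is a finite route together with a positive service time for
each visit. When a customer arrives, each of his visits adds an entry to a
list kept at the station concerned. The entry holds the service time and the
next destination. A station uses its entries in order, for whichever customer
it serves.

Baccelli and Foss show that with finitely many customers all entries are used,
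that the completion time of each entry is non-decreasing in the arrival
epochs, and that $\gamma=\max_kb_k$. Here $b_k$ is the mean total service time
which a mark contains for station $k$.

\begin{corollary}
If the input is flexible and $\max_kb_k<\EXP T_0$, then there is a stationary
and ergodic sequence $\{Q'_n\}$ such that, from every finite initial load, the
vector $Q_n$ of queue lengths at $a_n$ satisfies $\PROB\{Q_n\ne Q'_n\}\to0$.
In particular, the law of $Q_n$ converges in total variation.
\end{corollary}

\proof Let $X_{m,n}$ consist of $Z_{m,n}$ and the numbers $N^k_{m,n}$ of
entries of station $k$ which are unfinished at $a_n$. The facts just quoted
give monotonicity in the ages and separability. Moving customer $m-1$ far into
the past then gives $X_{m-1,n}\ge X_{m,n}$. The unfinished entries are the
last ones on each list, and all but the first of them need a total time of at
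most $Z_n<\infty$. Since the list of all past customers is either empty or of
infinite total service time, the network is stable.

The $N^k$ are integers. So by Theorem~\ref{main}, with probability tending to
one, they equal their stationary versions and count only entries brought by
customers $1,\dots,n$. On this event the queue lengths agree as well, because
the queue length at $k$ is $N^k$ minus the number of unfinished entries with
destination $k$.\qed

\subsection{Coupling for recursions}

Let $\one=(1,\dots,1)$ and consider, on $[0,\infty)^d$, the recursion
\be\label{recursion}
Y_n=g\big((Y_{n-1}-T_n\one)^+,\xi_n\big).
\ee
We assume that $g$ is measurable and that, for all $c\ge0$,
\be\label{g}
x\le y+c\one\quad\mbox{implies}\quad g(x,\xi)\le g(y,\xi)+c\one .
\ee
We say that $g$ is of {\em $(\min,\max,+)$ type} if, for each $\xi$, every
coordinate of $g(\cdot,\xi)$ is built by minima and maxima from finitely many
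constants and functions $x_j+\mbox{const}$. Every such $g$ satisfies
(\ref{g}).

Let $X_{m,n}$ be the solution with $Y_{m-1}=0$. In absolute time,
(\ref{recursion}) maps $D=Y_{n-1}+a_{n-1}\one$ to
\[
a_n\one+g\big((D-a_n\one)^+,\xi_n\big),
\]
which by (\ref{g}) is non-decreasing in $D$ and in $a_n$. So we have a
monotone network, which is separable once the coordinate
$Z_{m,n}=|X_{m,n}|$ is added. Every solution $\{Y_n\}$ is a run with
$C=|Y_0|$, since closing the entrance until $C$ erases $Y_0$. If the network
is stable, then $\{M_n\}$ solves (\ref{recursion}) by continuity.

As in Gy\"orfi and Morvai (2007), $\{Y_n\}$ is {\em coupled} with $\{M_n\}$ if
a.s.\ $Y_n=M_n$ for all large $n$. Call the input {\em non-singular} if, with
positive probability, the conditional law of $T_1$ given the marks and
$\{T_n\}_{n\ne1}$ is not singular with respect to Lebesgue measure. Such an
input is flexible by Proposition~\ref{flex}(a).

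\begin{theorem}\label{rec}
Let the recursion (\ref{recursion}) satisfy (\ref{g}) and be stable, and let
$Y_0$ be any random vector in $[0,\infty)^d$.

(a) If the input is flexible, then $|Y_n-M_n|\to0$ a.s., and $\{M_n\}$ is the
only solution which is jointly stationary with the input.

(b) If the input is non-singular and $g$ is of $(\min,\max,+)$ type, then
$\{Y_n\}$ is coupled with $\{M_n\}$.
\end{theorem}

\proof
\step{1} By (\ref{g}), $|Y_n-M_n|$ is non-increasing. So (a) follows from
Theorem~\ref{main}. By stationarity it holds for any starting time.

\step{2} For real $t$ and $n\ge1$, let $H_n(t)$ be the state at time $n$
obtained from $M_0$ when $T_1$ is replaced by $t$. The function $H_n$ does not
depend on $T_1$. Its coordinates $H^k_n$ are continuous and piecewise linear,
with finitely many pieces and with slopes $0$ and $-1$.

Let $J_n$ be the closed set of points at which $H_n$ is not locally constant.
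Since $H_{n+1}(t)$ is a function of $H_n(t)$, we have $J_{n+1}\subset J_n$. At
all but finitely many points of $J_n$ some coordinate has slope $-1$. Hence,
for each integer $r>0$,
\[
\mbox{Leb}(J_n\cap[-r,r])\le\sum_{k=1}^d\big(H_n^k(-r)-H_n^k(r)\big).
\]
Both $\{H_n(-r)\}$ and $\{H_n(r)\}$ solve (\ref{recursion}) for $n\ge2$. By
(a) the right-hand side tends to zero a.s. So $J=\bigcap_nJ_n$ is a.s.\ a
Lebesgue null set.

\step{3} The set $J$ is determined by the marks and $\{T_n\}_{n\ne1}$.
Non-singularity therefore gives $\PROB\{T_1\notin J\}>0$. Thus there are
$\ell\ge1$ and $\varepsilon>0$ such that the event
\[
E=\{H_\ell(T_1-\varepsilon)=H_\ell(T_1+\varepsilon)\}
\]
has positive probability. If $|x-M_0|\le\varepsilon$, then the solution
started from $x$ lies, at time $\ell$, between $H_\ell(T_1+\varepsilon)$ and
$H_\ell(T_1-\varepsilon)$. On $E$ it is therefore equal to
$H_\ell(T_1)=M_\ell$.

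Almost surely $\theta^n\omega\in E$ for infinitely many $n>0$, and
$|Y_n-M_n|\le\varepsilon$ for all large $n$. For an $n$ with both properties
$Y_{n+\ell}=M_{n+\ell}$, and the two sequences agree from then on.\qed

\remark{1} In discrete time, when $T_n$ and $Y_0$ are integer valued and $g$
preserves integer vectors, part (a) already gives coupling.

\subsection{Waiting time for G/G/$s$}

Let there be $s$ servers, working in order of arrival, and let the mark be the
service time $S_n\ge0$. The ordered workloads found by successive customers
satisfy the recursion of Kiefer and Wolfowitz (1955),
\[
W_{n+1}=R\big((W_n+S_ne_1-T_{n+1}\one)^+\big),
\]
where $R$ sorts increasingly and $e_1=(1,0,\dots,0)$. The first coordinate
$W_n(1)$ is the waiting time. Loynes (1962) proved that if
$\EXP S_0<s\,\EXP T_0$, then the solutions started empty in the remote past
increase to a finite stationary solution $\{\bar W_n\}$.

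\begin{corollary}\label{ggs}
Let $\EXP S_0<s\,\EXP T_0$ and let $W_0$ be arbitrary. If the input is
flexible, then $|W_n-\bar W_n|\to0$ a.s. If it is non-singular, then $\{W_n\}$
is coupled with $\{\bar W_n\}$.
\end{corollary}

\proof Use Theorem~\ref{rec} with $Y_n=W_n+S_ne_1$ and
$g(x,S)=R(x)+Se_1$.\qed

\remark{2} The following kind of example goes back to Loynes. Let $s=2$ and
$T_n=1$, and let the service times alternate between $2$ and $3/2$ with a
random phase. For each $u\in[0,1/2]$ there is a stationary regime in which the
long customers wait $u$ and the short ones do not wait. Together with
Proposition~\ref{flex}(b), this gives a complete answer for associated
interarrival times, in particular for renewal arrivals. They give uniqueness
for all $s$ and all independent ergodic services with
$\EXP S_0<s\,\EXP T_0$ if and only if they are not constant.

\remark{3} Suppose that a customer needs $\alpha$ servers at the same time, as
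in Baccelli, Olliaro, Ajmone Marsan and Marin (2026). Then $g$ replaces the
first $\alpha$ coordinates of $R(x)$ by $R(x)(\alpha)+S$. This is again of
$(\min,\max,+)$ type, so Theorems~\ref{crit} and~\ref{rec} apply.

\medskip
In G/G/$s$ the randomness may also come from the services. The next result
allows constant interarrival times.

\begin{theorem}
Let $\EXP S_0<s\,\EXP T_0$, and suppose that a.s.\ the conditional law of
$S_0$, given $\{T_n\}$ and $\{S_n\}_{n\ne0}$, is not a point mass. Then
$|W_n-\bar W_n|\to0$ a.s.\ for every $W_0$.
\end{theorem}

\proof
\step{1} Fix $c>0$. By (\ref{g}), the solutions started from
$\bar W_{-k}+c\one$ at time $-k$ decrease, as $k\to\infty$, to a stationary
solution $V_n\ge\bar W_n$. Neither $V_0$ nor $\bar W_0$ depends on $S_0$.

Let $\Sigma x$ be the sum of the coordinates of $x$. For two ordered vectors,
none of the operations in the recursion increases the difference of their
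sums. So the stationary sequence $\Sigma(V_n-\bar W_n)$ is non-increasing, and
hence a.s.\ constant in $n$. Let $G$ be a set of probability one on which this
holds, both sequences solve the recursion, and the empirical distributions of
$\{\Sigma\bar W_n\}$ and $\{\Sigma V_n\}$ converge to their stationary laws.

\step{2} We show that $V_0(1)=\bar W_0(1)$ a.s. By the hypothesis, for almost
every $\omega\in G$ there is $\omega'\in G$ which differs from $\omega$
exactly in $S_0$. Suppose that $V_0(1)>\bar W_0(1)$ for such an $\omega$, and
put
\[
\varepsilon=\min\{|S'_0-S_0|,\ V_0(1)-\bar W_0(1)\}>0 .
\]

If $S'_0>S_0$, let $\{\tilde W_n\}_{n\ge1}$ be obtained from $\bar W_0$ with
$S_0+\varepsilon$ in place of $S_0$. Since
\[
\bar W_0+S_0e_1\le\bar W_0+(S_0+\varepsilon)e_1\le V_0+S_0e_1,
\]
we have $\bar W_n\le\tilde W_n\le V_n$. The differences
$\Sigma(\tilde W_n-\bar W_n)$ and $\Sigma(V_n-\tilde W_n)$ are at most
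$\varepsilon$ and $\Sigma(V_0-\bar W_0)-\varepsilon$, respectively, and they
add up to $\Sigma(V_0-\bar W_0)$. So the first one equals $\varepsilon$. Hence
\[
\Sigma\bar W_n(\omega')\ge\Sigma\tilde W_n=\Sigma\bar W_n(\omega)+\varepsilon
\qquad(n\ge1),
\]
contrary to $(*)$. If $S'_0<S_0$, start from $V_0$ with $S_0-\varepsilon$ in
place of $S_0$. The same argument gives
$\Sigma V_n(\omega')\le\Sigma V_n(\omega)-\varepsilon$, again contrary to
$(*)$.

\step{3} The two regimes thus have the same waiting times and the same
departure epochs. In a stationary regime the workloads at time $0$ are the $s$
largest positive parts of the departure epochs of the customers $i<0$. This
follows by induction from any time $-k$ whose workloads run out before time
$0$, and there are a.s.\ infinitely many such $k$. So $V_0=\bar W_0$.

By stationarity, the solutions started at time $0$ from $\bar W_0+c\one$ and
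from $0$ approach $\bar W_n$ in probability. They do so a.s., because the
distances are non-increasing. Every solution lies between these two for some
integer $c$.\qed

\section{Limit distribution}

Gy\"orfi and Morvai (2007) showed that a bounded ergodic input can produce a
limit distribution whose tail is not exponential. We now show that the tail,
whatever it is, controls the speed of convergence, provided that the arrivals
contain some independent noise. Assume that
\be\label{noise}
T_n=U_n+\eta_n,\qquad U_n,\eta_n\ge0,
\ee
where $\{(U_n,\xi_n)\}$ is stationary and ergodic, and the $\eta_n$ are
i.i.d., nonconstant and independent of it. The case $U_n=0$ is that of renewal
arrivals with arbitrary independent ergodic services. Choose $L$ such that
\[
v=\EXP\{(\eta_1-\eta_2)^2;\ |\eta_1-\eta_2|\le L\}>0 .
\]

\begin{theorem}\label{rate}
Assume (\ref{noise}), and let $B$ be an increasing Borel set.

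(a) For every monotone network and every $c>0$,
\[
0\le\PROB\{X^c_{1,n}\in B\}-\PROB\{X_{1,n}\in B\}\le\frac{2(c+L)}{\sqrt{vn}} .
\]

(b) For every stable separable network and every $K>0$,
\[
0\le\PROB\{M_0\in B\}-\PROB\{X_{1,n}\in B\}
\le2\,\PROB\{Z_0>K\}+2\exp\left(-\frac{vn}{50(K+L)^2}\right).
\]
\end{theorem}

\proof
\step{1} We use Ornstein's coupling of random walks (see Lindvall (1992)). Let
$\{\tilde\eta_i\}$ be an independent copy of $\{\eta_i\}$. Put
$\eta'_i=\tilde\eta_i$ if $|\tilde\eta_i-\eta_i|\le L$, and $\eta'_i=\eta_i$
otherwise. The pair $(\eta_i,\eta'_i)$ is exchangeable. So $\eta'_i$ has the
law of $\eta_i$, and
\[
D_n=\sum_{i=1}^n(\eta_i-\eta'_i)
\]
is a centered random walk whose steps are bounded by $L$ and have variance
$v$. Let $\tau_c$ be the first $n$ with $D_n\ge c$. We claim that
\be\label{hit}
\PROB\{\tau_c>n\}\le2(c+L)/\sqrt{vn}.
\ee
We may assume that $h=\sqrt{vn}-L>0$. Let $\rho$ be the exit time from
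$(-h,c)$. Then $\EXP D_\rho=0$ and $-h-L\le D_\rho\le c+L$, so
\[
\PROB\{D_\rho\le-h\}\le\frac{c+L}{h+L},\qquad
v\,\EXP\rho=\EXP D_\rho^2\le(c+L)(h+L).
\]
Since $\PROB\{\tau_c>n\}\le\PROB\{D_\rho\le-h\}+\EXP\rho/n$, the claim
follows.

\step{2} Let ${\cal F}_n$ be generated by all $(U_i,\xi_i)$ and by
$(\eta_i,\eta'_i)$, $i\le n$. For a stopping time $\tau$, let $\omega'$ be the
input which uses $\eta'_i$ instead of $\eta_i$ for $1\le i\le\tau$. It has the
same law as $\omega$, because $\{i\le\tau\}\in{\cal F}_{i-1}$.

Suppose that $0\le l<\tau\le n$, and that $\tau$ is the first $i>l$ with
$D_i-D_l\ge c$. Then, for $l\le i\le n$,
\[
(a_n-a_i)-(a'_n-a'_i)=D_\tau-D_{\min\{i,\tau\}}\ge0,
\]
and for $i=l$ this is at least $c$. Hence $a_n\ge a_l+c$, and
$a'_n-a'_i\le\min\{a_n-a_i,\ a_n-a_l-c\}$ for $l<i\le n$. By (\ref{ages}),
\be\label{order}
X_{1,n}(\omega')\ge X_{l+1,n}(\omega')\ge X^{a_l+c}_{l+1,n}(\omega).
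\ee
With $l=0$ and $\tau=\tau_c$, this and (\ref{hit}) prove (a).

\step{3} Put $r=\lceil16(K+L)^2/v\rceil$ and $N=\lfloor n/r\rfloor$. For
$0\le j<N$, call block $j$ good if $Z_{jr}(\omega)\le K$. Call it successful
if it is good and $D_i-D_{jr}\ge K$ for some $i\in(jr,jr+r]$. Let $\tau$ be
the first such $i$ in the first successful block, and let $\tau=\infty$ if
there is none. If $\tau\le n$, let $l=jr$ be the start of that block. Then
(\ref{order}), and (\ref{sep}) with $m\to-\infty$, give
\[
X_{1,n}(\omega')\ge X^{a_l+K}_{l+1,n}(\omega)\ge M_n(\omega).
\]
So the difference in (b) is at most $\PROB\{\tau=\infty\}$.

Whether block $j$ is good is determined by ${\cal F}_{jr}$. By (\ref{hit}), a
good block is successful with conditional probability at least $1/2$. Thus the
probability of at least $N/2$ good blocks and no success is at most
$2^{-N/2}$. By Markov's inequality, the probability of fewer than $N/2$ good
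blocks is at most $2\,\PROB\{Z_0>K\}$. Finally, $v\le L^2$ gives
$r\le17(K+L)^2/v$. Since $N\ge n/r-1$ and $(\log2)/34>1/50$, part (b)
follows.\qed

\remark{4} If $\PROB\{Z_0>K\}=O(K^{-p})$, then (b) gives the rate
$O((n^{-1}\log n)^{p/2})$. An exponential tail gives $O(\exp(-bn^{1/3}))$ for
some $b>0$. The time scale $K^2$ cannot be improved in general. Indeed, take
one server with a constant service time and bounded i.i.d.\ interarrival times
of variance $\sigma^2>0$. From the empty state, Kolmogorov's inequality gives
$\PROB\{W_n\ge t\}\le n\sigma^2/t^2$. In heavy traffic all fixed quantiles of
the limit distribution have the same order $K$ (Kingman (1961)). So the number
of customers needed is at least of order $K^2/\sigma^2$.

\medskip
We close with two examples. In the first one the services are not random, and
the arrivals are weakly dependent and fluctuate as much as a renewal process.
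Nevertheless the limit distribution depends on the initial state.

\begin{proposition}
There are a stationary $1$-dependent sequence $\{T_n\}$ with values in
$\{1,2,3,4\}$ and ${\rm Var}(a_n)/n\to1/4$, and a stable one dimensional
recursion of $(\min,\max,+)$ type without marks, which has a continuum of
stationary solutions with different laws.
\end{proposition}

\proof Let the $\beta_n$ be independent fair bits, and put
\[
T_n=2+2\beta_n-\beta_{n-1},\qquad g(y)=\max\{y+2,\ \min\{4,y+3\}\}.
\]
Then $T_n$ determines $\beta_n$, and
$a_n=2n+\sum_{i=1}^n\beta_i+\beta_n-\beta_0$. For $u\in[0,1]$ let
$Y_n=4+u-\beta_n$. We have $Y_{n-1}-T_n=2+u-2\beta_n$, while $g(2+u)=4+u$ and
$g(u)=3+u$. So $\{Y_n\}$ solves (\ref{recursion}). Also $M_n\le Y_n$, so the
recursion is stable.\qed

The second example shows that flexibility cannot replace non-singularity in
Theorem~\ref{rec}(b), and that increasing sets cannot be replaced by all Borel
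sets in Theorem~\ref{rate}(b). Its marks come from the dyadic adding machine,
which also underlies the example of Gy\"orfi and Morvai (2007). The number of
terms in $g(\cdot,\xi)$ is finite for each $\xi$, but not bounded.

\begin{proposition}
There is a stable one dimensional recursion of $(\min,\max,+)$ type, with
i.i.d.\ interarrival times uniform on $\{1,2\}$ and independent ergodic marks,
such that the laws of $X_{1,n}$ and $M_n$ are mutually singular for every $n$.
\end{proposition}

\proof
\step{1} Let the $\beta_n$ be independent fair bits and $T_n=2-\beta_n$. Let
$\zeta$ be an independent, uniformly distributed $2$-adic integer, and let
$\xi_n$ be the exponent of the largest power of $2$ dividing $\zeta+n$. The
input is ergodic, and it is flexible by Proposition~\ref{flex}. Put $w_{-1}=1$
and $w_j=2^{-2^{j+2}}$ for $j\ge0$. Then
\be\label{w}
\sum_{l>j}2^{2^l}w_l\le w_j/2\qquad(j\ge-1).
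\ee
If $\xi_n=j$, put $n^-=n-2^j$, so that $\xi_{n^-}>j$. Let $k_n$ be the integer
with binary digits $\beta_n\beta_{n-1}\dots\beta_{n^-+1}$. Iterating
\[
m_n=w_{\xi_n}k_n+m_{n^-}
\]
defines $m_n$ as a convergent series, and $0\le m_{n^-}\le w_{\xi_n}/2$. Given
the marks, $m_n$ therefore determines all $\beta_i$ with $i\le n$. So its law
has no atoms.

\step{2} For $0\le k<2^{2^j}$, cut the $2^j$ binary digits of $k$, from the
left, into $j+1$ pieces of lengths $1,1,2,\dots,2^{j-1}$. Denote their values
by $k^{(-1)},k^{(0)},\dots,k^{(j-1)}$, and put
\[
y_j(k)=\sum_{l=-1}^{j-1}w_lk^{(l)} .
\]
By (\ref{w}), $y_j(k+1)-y_j(k)\ge w_j$. Hence the function
\[
f_j(y)=\max_k\ \min\{y-y_j(k)+kw_j,\ (k+1)w_j\}
\]
satisfies $f_j(y_j(k)+t)=kw_j+t$ for $0\le t\le w_j$.

If $\xi_n=j$, the chain $n-1,(n-1)^-,\dots$ has marks $0,1,\dots,j-1$ and then
reaches $n^-$. Therefore $m_{n-1}+\beta_n=y_j(k_n)+m_{n^-}$, and so
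\[
m_n=f_{\xi_n}(m_{n-1}+\beta_n).
\]

\step{3} Let $g(y,j)=2+f_j(y)$. This function is bounded for $y\ge0$, so the
recursion is stable. By Step 2, $\{2+m_n\}$ is a stationary solution, and
Theorem~\ref{rec}(a) gives $M_n=2+m_n$. Thus $M_n$ is a.s.\ irrational. On the
other hand, all constants in $g$ are rational, so $X_{1,n}$ is always
rational.\qed

\end{document}
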